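# Concept Drift Can Double the Optimal Mistake Bound, and Each Random Bit Halves the Excess

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many mistakes an online learner must make on a single concept when it is not told where that concept begins. Additive expert ensembles guarantee about twice the mistakes of their base learner. Their analysis lets the experts conspire, although the experts are copies of one algorithm reading one stream. We show that the factor of two belongs to the problem itself. For every $d$, we give a class of Littlestone dimension $d$ on which every deterministic learner can be forced to make $2d$ mistakes on one of two noise-free concepts, and $2d$ always suffices. With $n$ equally likely random seeds, the optimal bound for this class is $d+\Theta(d/n+\sqrt{d\ln d})$. With unlimited randomness it is $d+\sqrt{(d\ln d)/2}\pm O(\sqrt d)$. A small additive ensemble attains these randomized bounds for every class. Finally, we identify classes on which drift is asymptotically free even for deterministic learners.

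## 1. Introduction

A learner receives examples $(x_t,y_t)$, $t=1,2,\ldots$, with $y_t\in\{0,1\}$. After seeing $x_t$, it outputs the probability $p_t$ with which it predicts 1, and it suffers loss $|p_t-y_t|$. A set of examples is *realizable* if some concept in a given class $H$ agrees with all of them. When the whole sequence is realizable, the optimal deterministic mistake bound is the Littlestone dimension $L(H)$ (Littlestone, 1988). The optimal expected mistake bound is the randomized Littlestone dimension $R(H)$ (Filmus et al., 2023). Both optima are attained, and $R\le L\le 2R$.

Under concept drift, we want a bound on each concept separately, whatever preceded it. The **AddExp** algorithm of Kolter and Maloof (2005) gives bounds of this kind by adding a copy of a base learner to an ensemble after each mistake. Their Theorem 3.4 shows that no choice of parameters brings their deterministic bound below $2m$, where $m$ counts the mistakes of the base learner on the concept. They also remark that treating the experts as adversaries may seem odd, since the experts differ only in how much of a common stream they have seen.

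This raises a question. *Can a learner exploit that shared structure, or even complete knowledge of the class, to avoid the factor of two?*

An *$n$-seed learner* chooses one of $n$ deterministic learners uniformly at random, once, and follows it. The input does not depend on this choice. Equivalently, it is a learner with $p_t\in\{0,1/n,\ldots,1\}$, since we can draw $u\in\{1,\ldots,n\}$ once and predict 1 whenever $u\le np_t$. Define

$$D_n(H)=\inf_{n\text{-seed learners}}\ \sup_{\text{sequences}}\ \sup_{\text{realizable intervals } I}\ \sum_{t\in I}|p_t-y_t| .$$

Examples outside $I$ are arbitrary. Thus $D_1$ is the optimal deterministic bound per concept. We write $D_\infty$ when $p_t\in[0,1]$ is unrestricted.

Our main result determines the worst case among classes with $L(H)=d$:

$$\sup_H D_1(H)=2d,\qquad \sup_H D_\infty(H)=d+\sqrt{\tfrac12 d\ln d}\pm O(\sqrt d),$$

$$\Big(1+\frac1n\Big)d\ \le\ \sup_H D_n(H)\ \le\ \Big(1+\frac1n\Big)d+O(\sqrt{d\ln d}).$$

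One class gives all three lower bounds, each with no noise and at most one change of concept. It has $R=L=d$, so randomness is useless on it without drift. Under drift, each random bit halves the excess over $d$ until the excess reaches order $\sqrt{d\ln d}$.

We also prove that every class satisfies $R\le L\le D_1\le(2+o(1))R$, and that asymptotically these three quantities obey no other constraint.

## 2. Background and Related Work

Bounds for changing targets go back to variants of Weighted Majority (Littlestone & Warmuth, 1994; Herbster & Warmuth, 1998). Auer and Warmuth (1998) track disjunctions, and Cavallanti et al. (2007) track hyperplanes. Such work mainly concerns the total number of mistakes. The effect we study is invisible in the total, because restarting an optimal learner makes fewer than $k(d+1)$ mistakes on $k$ concepts (Section 3.1).

Adaptive regret (Hazan & Seshadhri, 2009) and strongly adaptive regret (Daniely et al., 2015; Jun et al., 2017) do concern individual intervals. Zhang et al. (2019) start new experts according to accumulated loss, an idea that we use. The bounds in these papers grow with the elapsed time or with the loss over the past. The bounds of Kolter and Maloof (2005) do not, and they are the closest to ours. For a base learner with loss $r$, their continuous algorithm has an excess term of about $\sqrt{2r(\ln r+\ln(1/\tau))}$, counted from the first step whose loss reaches a threshold $\tau$. We remove the threshold, reduce the term to $\sqrt{(r\ln r)/2}$, and prove this optimal.

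The familiar factor-two lower bound for deterministic prediction (Littlestone & Warmuth, 1994) uses two experts that always disagree. It does not apply to copies of an optimal learner on noise-free data. We know of no earlier result that determines the worst-case value of $D_n$ for any $n$.

The lower bounds are our main contribution. The class behind them is a dual form of the nested differences of Helmbold et al. (1990), with the nesting placed in the instances. The upper bounds combine **AddExp** with the prediction rule of Vovk (1990) and Cesa-Bianchi et al. (1997).

## 3. Deterministic Predictions

In this section, we present the class $\mathcal F_d$ and an optimal base learner for it (see Figure 1). Throughout, $d\ge1$.

A concept is a point $q\in\mathbb R^d$. An instance is a nonempty finite list $x=(f_1,\ldots,f_a)$ of affine functions on $\mathbb R^d$. Its label is the parity of the number of leading zeros in $(f_1(q),\ldots,f_a(q))$. We write $\mathcal F_{d,a}$ for the restriction to lists of length at most $a$.

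A *flat* is an affine subspace, and $\dim\emptyset=-1$. For a nonempty flat $V$, let $x(V)$ be the parity of the number of leading functions of $x$ that vanish identically on $V$. We say that $V$ *fits* a finite set of examples if $x(V)=y$ for each of them.

Examples that some $V$ fits are realizable. Indeed, $V$ is not a finite union of proper subflats. So there is a $q\in V$ at which a function occurring in the examples vanishes only if it vanishes on all of $V$.

> **Algorithm Flat**
>
> Initialization: set $V=\mathbb R^d$.
>
> For $t=1,2,\ldots$, while $V\neq\emptyset$:
> 1. Predict $x_t(V)$.
> 2. After a mistake, let $f$ be the first function in $x_t$ that does not vanish identically on $V$, and replace $V$ by $V\cap\{f=0\}$. If there is no such $f$, set $V=\emptyset$.

*Figure 1.* The base learner for $\mathcal F_d$.

### 3.1. Analysis

We begin with the elementary upper bound and with the situation before any drift.

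**Theorem 3.1** *Every class satisfies $D_1(H)\le 2L(H)$.*

**Proof** Let $d=L(H)$. Run an optimal learner, train it only on its mistakes, and replace it by an untrained copy after its $(d+1)$st mistake.

Fix a realizable interval. A copy that is untrained at some step of the interval makes at most $d$ mistakes on the rest of the interval, so it is not replaced there. If the copy in use at the start of the interval has already been trained, it makes at most $d$ further mistakes, and its successor makes at most $d$. □

The lifetime of each replaced copy contains a change of concept. This gives the bound on total mistakes mentioned in Section 2.

**Lemma 3.2** *The classes $\mathcal F_d$ and $\mathcal F_{d,a}$, $a\ge1$, all have $R=L=d$.*

**Proof** Suppose that the target $q$ lies in $V$ and that **Flat** errs. Then the function $f$ of Step 2 exists and vanishes at $q$. So $V$ retains $q$ and loses a dimension, which gives $L\le d$.

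For the converse, fix $\varepsilon>0$ and treat the coordinates $i=1,\ldots,d$ in turn. Present the one-element lists $(q_i-1),(q_i-2),\ldots$, with label 0 as long as $p_t\ge\varepsilon$. The first time that $p_t<\varepsilon$, give label 1 and move to the next coordinate. Every prefix is realizable, and the loss either grows without bound or reaches $d(1-\varepsilon)$. Hence $R\ge d$. □

Our adversary privately simulates copies of **Flat**, started at different times on the common stream. It may start or abandon a copy between any two steps. A copy's *count* is its number of mistakes. The copy is *live* while its count is at most $d$, and it *dies* when the count reaches $d+1$. The adversary maintains three properties:

1. A live copy with count $c$ holds a flat of dimension $d-c$.
2. The flat of an older live copy is contained in that of a younger one.
3. The flat of a live copy fits all examples since its start.

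Starting or abandoning a copy preserves them. By Property 3, *the examples seen by a live copy form a realizable interval*. The next lemma shows that sharing an algorithm and a stream hardly restricts how the copies can conspire.

**Lemma 3.3** *Suppose that Properties 1–3 hold. Assign a vote in $\{0,1\}$ to each live copy, subject only to the condition that equal counts receive equal votes. Then there is an instance on which every live copy predicts its vote, and after which Properties 1–3 hold for either label. If the youngest live copy votes 0, the length of the instance is the number of maximal runs of equal votes in order of age.*

**Proof** Copies with equal counts hold equal flats. The distinct flats therefore form a strictly decreasing chain, each with a well-defined vote. Divide the chain into maximal runs $B_1,\ldots,B_a$ of equal votes, largest flats first. Let $N_j$ be the largest flat of $B_{j+1}$, and let $N_a=\emptyset$.

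Let $E_j$ be the vector space of affine functions vanishing on $N_j$. For $V\in B_j$, their restrictions to $V$ form a space of dimension $\dim V-\dim N_j\ge1$. Let $P$ consist of the constant function 1 and all functions in earlier instances. Choose $f_j\in E_j$ so that, for each $V\in B_j$:

- the restriction $f_j|_V$ is not zero;
- if $\dim V-\dim N_j\ge2$, then $f_j|_V$ is not a scalar multiple of $g|_V$ for any $g\in P$.

These conditions exclude finitely many proper subspaces of $E_j$, so a choice exists.

Let $x=(f_1,\ldots,f_a)$ and $V\in B_j$. The functions $f_1,\ldots,f_{j-1}$ vanish on $V$ and $f_j$ does not, so $x(V)\equiv j-1\pmod 2$. This is the required vote if $B_1$ votes 0. Otherwise, prepend the zero function, which flips every parity and changes nothing else below.

After a mistake, $V$ becomes $V'=V\cap\{f_j=0\}\supseteq N_j$. There are two cases.

- If $\dim V-\dim N_j=1$, then $V'=N_j$. This flat is either empty or held by an older copy, in which case it fits the earlier examples in question.
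- Otherwise $f_j$ is nonconstant on $V$, so $V'$ is a hyperplane of $V$. If $g\in P$ vanishes on $V'$, then $g|_V=\kappa f_j|_V$ for some $\kappa$, and our choice forces $\kappa=0$. Thus the same earlier functions vanish on $V'$ as on $V$, and $V'$ fits the same earlier examples.

In both cases the dimension falls by exactly one, which gives Property 1.

If $j<a$, then $f_{j+1}$ does not vanish identically on $N_j\subseteq V'$. So for every $j$, a nonempty $V'$ has $x(V')\equiv j\pmod 2$, and it fits the new example. A copy that predicted correctly also fits the new example. This gives Property 3.

Finally, flats in one run are either all unchanged or all intersected with the same set, and flats from $B_j$ still contain $N_j$. This gives Property 2. □

In the *alternating game*, the adversary starts copy $t$ just before step $t$, for every $t$. It lists the distinct counts of the live copies in increasing order, assigns them the votes $0,1,0,\ldots$, and applies Lemma 3.3.

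**Lemma 3.4** *In the alternating game, with any labels, suppose that copy 1 dies at step $T$. Then there is an $s$ with $1\le s<T$ such that, after step $T$, copy $s+1$ is the oldest live copy and has predicted correctly exactly $d$ times.*

**Proof** Counts are monotone in age, and two counts that become equal remain equal. Hence no copy dies before step $T$, and those that die at step $T$ are $1,\ldots,s$ for some $s$. Dying takes $d+1\ge2$ mistakes, so $s<T$.

Copies $s$ and $s+1$ have different counts at the start of every step in $[s+1,T]$, since otherwise they would die together. No other copy has a count strictly between theirs, so they vote oppositely at all these steps.

Their counts already differ at the start of step $s+1$, so copy $s$ erred at step $s$. Its other $d$ mistakes lie in $[s+1,T]$, and these are exactly the steps at which copy $s+1$ is correct. □

**Theorem 3.5** *$D_1(\mathcal F_d)=2d$. The lower bound holds on sequences made of at most two realizable intervals.*

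**Proof** Play the alternating game, and always give the label opposite to the learner's prediction. If copy 1 is live after $2d$ steps, these steps form a realizable interval with $2d$ mistakes.

Otherwise take $s$ from Lemma 3.4, and continue until copy $s+1$ has seen $2d$ examples. It was correct on at least $d$ of them, so it is still live. Thus $[s+1,s+2d]$ is realizable, and the learner errs throughout it. The interval $[1,s]$ is realizable because copy 1 is live after step $s$. Theorem 3.1 gives the upper bound. □

The base learner makes at most $d$ mistakes on either concept. So no deterministic method, ensemble or otherwise, can replace the coefficient 2 of Kolter and Maloof by a smaller one.

The game has finitely many plays. Keeping only their instances, and one concept for each realizable interval in them, gives a finite class on a finite domain with $L=d$ and $D_1=2d$.

### 3.2. Short Lists

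If we allow more changes of concept, much simpler instances suffice. An instance of $\mathcal F_{d,1}$ asks whether $f(q)=0$, while an instance of $\mathcal F_{d,2}$ can ask whether $f(q)=0$ and $g(q)\ne0$. The entire factor of two appears between these two classes.

**Theorem 3.6** *$D_1(\mathcal F_{d,1})\le d+2\lceil\sqrt{d+1}\rceil$, whereas $D_1(\mathcal F_{d,2})=2d$.*

**Proof** For the first claim, let $b=\lceil\sqrt{d+1}\rceil$. Keep a queue of affine functions, and predict 1 on $f$ exactly when $f$ lies in their span. After a false negative, append $f$. After a false positive, delete the $b$ oldest entries, or all entries if there are fewer. The entries remain linearly independent, so there are at most $d+1$ of them.

Fix an interval realized by $q$. Entries added during it vanish at $q$, so a false positive requires an entry that predates the interval. Hence there are at most $\lceil(d+1)/b\rceil\le b$ false positives. Only the last can delete entries added during the interval, and at most $d$ such entries remain at the end. So there are at most $d+b$ false negatives.

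For the second claim, the adversary always contradicts the learner and tracks at most two copies. A lone copy votes 0. Of two copies, the younger votes 0 and the older votes 1. Lemma 3.3 then uses lists of length at most two. It suffices to obtain a live copy with $d$ correct predictions, since we can run it alone until it has seen $2d$ examples.

Suppose that this never happens. Then each copy can be run for only boundedly many steps. Define the *score* of a copy as its number of correct predictions minus its count. Call a lone live copy *ready* if its count is positive. A copy with count zero can be made ready by running it until its first mistake, which lowers its score by at most one.

Given a ready copy $A$ with $k$ correct predictions and count $c\ge1$, start a copy $B$. Play until their counts meet or $A$ dies.

- If the counts meet at $c'$, then $A$ has $k+c'$ correct predictions. Abandon $B$. The ready copy $A$ now has score $k\ge(k-c)+1$.
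- If $A$ dies, then $B$ is live and has $d+1-c$ correct predictions. Each of its $j$ mistakes was a correct prediction of $A$, so $k+j\le d-1$. Its score is therefore at least $(k-c)+2$, and at least $(k-c)+1$ once it is ready.

Repeating this produces ready copies with arbitrarily large scores. This is impossible, since every live copy has score below $d$. □

## 4. Randomized Predictions

In this section, we present the ensemble **PacedExp** (see Figure 2). Like **AddExp**, it gives each new expert a fixed fraction of the total weight. It adds an expert whenever it has accumulated loss $G$, however slowly that loss arrives. Each expert is a copy of a base learner with predictions in $[0,1]$.

> **Algorithm PacedExp**$(\eta,\gamma,G)$, with $\beta=e^{-\eta}$
>
> Initialization: create one untrained expert of weight 1.
>
> For $t=1,2,\ldots$:
> 1. Let $z$ be the weighted average of the expert predictions $\xi_i$.
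> 2. For $y\in\{0,1\}$, let $g_y=-\ln(1-(1-\beta)|z-y|)$. Output $p_t=g_0/(g_0+g_1)$.
> 3. Multiply the weight of expert $i$ by $\beta^{|\xi_i-y_t|}$, and train every expert on $(x_t,y_t)$.
> 4. If the ensemble's loss since the newest expert was created is at least $G$, add an untrained expert whose weight is $\gamma$ times the current total.

*Figure 2.* An additive ensemble paced by its own loss.

### 4.1. Analysis

**Theorem 4.1** *Suppose that the base learner has loss at most $r$ on every realizable sequence. Suppose also that $\eta,\gamma,G>0$ and $\eta-\eta^2/4>\gamma/G$. Then the loss of **PacedExp** on any realizable interval is at most $G+1+\Lambda^*$, where*

$$\Lambda^*=\frac{\eta r+\ln(1+1/\gamma)}{\eta-\eta^2/4-\gamma/G}.$$

**Proof** The numbers $e^{-g_0}$ and $e^{-g_1}$ sum to $1+\beta$. By the AM–GM inequality,

$$g_0+g_1\ge2\ln\frac2{1+\beta}=\eta-2\ln\cosh\frac\eta2\ge\eta-\frac{\eta^2}4=:c.$$

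Since $|p_t-y|=g_y/(g_0+g_1)$, we have $g_y\ge c|p_t-y|$. Convexity gives $\beta^v\le1-(1-\beta)v$ for $v\in[0,1]$, and the weighted average of $|\xi_i-y_t|$ is $|z-y_t|$. So Step 3 multiplies the total weight by at most $e^{-g_{y_t}}\le e^{-c|p_t-y_t|}$.

If no expert is added during the interval, its loss is below $G$. Otherwise its loss up to the first addition is below $G+1$. Let $W$ be the total weight just after that addition, and let $\Lambda$ be the loss on the rest of the interval.

The new expert starts with weight $\gamma W/(1+\gamma)$ and suffers loss at most $r$. There are at most $\Lambda/G$ later additions, each multiplying the total weight by $1+\gamma\le e^\gamma$. Comparing this expert's final weight with the total gives

$$\frac{\gamma}{1+\gamma}\,e^{-\eta r}\,W\ \le\ e^{-(c-\gamma/G)\Lambda}\,W,$$

so $\Lambda\le\Lambda^*$. □

**Lemma 4.2** *Any learner can be converted to an $n$-seed learner whose loss at every step is at most $1+1/n$ times as large.*

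**Proof** Replace $p$ by $j/n$, where $j=\min\{n,\lfloor(n+1)p\rfloor\}$. Then $j\le(n+1)p$ and $n-j\le(n+1)(1-p)$. □

### 4.2. Optimizing Parameters

**Corollary 4.3** *If $r\ge\max\{2,R(H)\}$, then for all $1\le n\le\infty$,*

$$D_n(H)\le\Big(1+\frac1n\Big)\Big(r+\sqrt{\tfrac12r\ln r}+O(\sqrt r)\Big),$$

*with an absolute implied constant.*

**Proof** Take $G=\sqrt r$, $\gamma=1/\sqrt r$ and $\eta=\sqrt{2(\ln r)/r}$. Put $\delta=\eta/4+1/(r\eta)$, which is below $0.82$ for $r\ge2$. Then

$$\Lambda^*=\frac{r+\ln(1+\sqrt r)/\eta}{1-\delta}=r+\frac{r\eta}4+\frac{\ln r}{2\eta}+O(\sqrt r).$$

The two middle terms sum to $\sqrt{(r\ln r)/2}$. Apply Theorem 4.1 and, for finite $n$, Lemma 4.2. □

### 4.3. Lower Bounds

Both the factor $1+1/n$ and the square-root term in Corollary 4.3 are optimal.

**Theorem 4.4** *For every finite $n$, $D_n(\mathcal F_d)\ge(1+1/n)d$, even on sequences made of at most two realizable intervals.*

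**Proof** Play the alternating game. Give label 0 if $p_t>1/2$ and label 1 if $p_t<1/2$. Call a step with $p_t=1/2$ a *tie*, and at a tie give the label predicted by the oldest live copy. Every step costs at least $1/2$.

If $n$ is odd, there are no ties and every step costs at least $1/2+1/(2n)$. If $n$ is even, every step other than a tie costs at least $1/2+1/n$. In either case, it suffices to find a realizable interval that contains $2d$ steps of which at most $d$ are ties. Any realizable interval of length $4d$ also suffices.

We may therefore assume that copy 1 dies, say at step $T$. Its mistakes never occur at ties, and $d$ of them lie in the realizable interval $[1,T-1]$. If $T>2d$, this interval suffices. Otherwise $[1,T]$ contains at most $T-(d+1)<d$ ties.

Take $s$ from Lemma 3.4. Continue beyond step $T$, if necessary, until copy $s+1$ has count $d$. If it sees $4d$ examples first, we are done.

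Consider its $d$ correct predictions in $[s+1,T]$ together with its $d$ mistakes. Fewer than $d$ of these $2d$ steps are ties in $[1,T]$. Those after $T$ are mistakes of the oldest live copy, so they are not ties. Thus the interval seen by copy $s+1$ suffices. As before, $[1,s]$ is realizable. □

The next proof uses random labels and random votes, as do Cesa-Bianchi et al. (1997). The additional difficulty is that copies with equal counts must agree. We space the copies far enough apart that their counts do not meet. This leaves room for about $\sqrt d$ of them, which explains the factor $\frac12$ under the square root.

**Theorem 4.5** *For all sufficiently large $d$,*

$$D_\infty(\mathcal F_d)\ge d+\sqrt{\tfrac12d\ln d}-5\sqrt d,$$

*even on sequences made of at most two realizable intervals.*

**Proof** Set

$$\Delta=\lceil10\sqrt{d\ln d}\rceil,\qquad k=\lfloor d/\Delta\rfloor,\qquad u=\lfloor\sqrt{2d}\,(\sqrt{\ln d}-1)\rfloor,\qquad m=2d+u\le3d.$$

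Play $4d$ steps, starting the $i$th of $k$ copies at step $s_i=(i-1)\Delta+1\le d$. Draw all labels and all votes as independent fair bits, and continue to draw votes for dead copies. Use Lemma 3.3 to produce the instances. If its condition ever fails, or no copy is live, use a fixed instance from then on. In all cases $y_t$ is independent of the past and of $x_t$.

Let $C_i(t)$ count the wrong votes of copy $i$ through step $t$. The indicators of wrong votes are independent fair bits. We consider three events.

*The counts stay apart.* By Hoeffding's inequality and a union bound,

$$|C_i(t)-(t-s_i+1)/2|<\Delta/4\qquad\text{for all } i \text{ and all } s_i-1\le t\le4d,$$

except with probability at most $8kd\,e^{-\Delta^2/(32d)}=o(1)$. The means of different copies differ by at least $\Delta/2$. So on this event all counts are distinct, and the condition of Lemma 3.3 never fails.

*Some copy has at most $d$ wrong votes among its first $m$.* We use the following estimate (Feller, 1968, Chapter VII). If $z\to\infty$ and $z=o(m^{1/6})$, then

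$$\Pr\big[\mathrm{Bin}(m,\tfrac12)\le m/2-z\sqrt m/2\big]\sim\frac{e^{-z^2/2}}{z\sqrt{2\pi}}.$$

Here $z=u/\sqrt m\le\sqrt{\ln d}-1$, so each copy succeeds with probability $\theta=\Omega(e^{\sqrt{\ln d}}/\sqrt{d\ln d})$. The copies are independent, and $k\theta=\Omega(e^{\sqrt{\ln d}}/\ln d)\to\infty$. This event therefore has probability $1-o(1)$.

*The learner's loss is typical.* The sums $Z_t=\sum_{j\le t}(|p_j-y_j|-1/2)$ form a martingale with $\mathbb E Z_{4d}^2\le d$. By the Kolmogorov–Doob inequality, $\max_t|Z_t|<2\sqrt d$ with probability at least $3/4$.

Fix an outcome in all three events, and let $i$ be a successful copy. Its first $m$ examples are realizable, and the learner's loss on them is at least

$$m/2-4\sqrt d\ \ge\ d+\sqrt{\tfrac12d\ln d}-5\sqrt d.$$

End the sequence there. Fewer than $d$ steps precede $s_i$, so the first copy survives them and they too are realizable. □

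**Corollary 4.6** *As $d\to\infty$, uniformly in $n$,*

$$D_n(\mathcal F_d)-d=\Theta\big(d/n+\sqrt{d\ln d}\big).$$

*This excess is $(1+o(1))d/n$ if $n=o(\sqrt{d/\ln d})$, and it is $(1+o(1))\sqrt{(d\ln d)/2}$ if $n=\omega(\sqrt{d/\ln d})$.*

**Proof** Combine Corollary 4.3, Theorems 4.4 and 4.5, and $D_n\ge D_\infty$. □

Thus $\frac12\log_2(d/\ln d)\pm O(1)$ random bits, drawn once for the entire stream, are necessary and sufficient to bring the excess within a constant factor of its minimum.

## 5. Pruning

**PacedExp** may create experts indefinitely. The Oldest First method of Kolter and Maloof (2005) prevents the ensemble from growing: after each addition, we keep only the $K$ newest experts.

**Theorem 5.1** *Theorem 4.1 remains true under this pruning with $K=\lfloor\Lambda^*/G\rfloor+1$. For the parameters of Corollary 4.3, $K=O(\sqrt r)$.*

**Proof** Removing experts only lowers the total weight. So the proof of Theorem 4.1 gives $\Lambda\le\Lambda^*$ at every moment of the interval at which the expert considered there is still present. That expert can be removed only after $K$ later additions. If this happened within the interval, then just before the removal we would have $\Lambda\ge KG>\Lambda^*$, a contradiction. □

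## 6. Results for Other Classes

For $n=1$, Corollary 4.3 gives $D_1\le(2+o(1))R$, or equivalently

$$\frac{D_1}{L}\cdot\frac LR\le2+o(1)\qquad\text{as }R\to\infty.$$

The first ratio is the price of drift, and the second is the benefit of randomization without drift. So drift is asymptotically free on any class for which randomization halves the mistake bound. Every point permitted by this tradeoff occurs.

**Theorem 6.1** *For all positive integers with $\rho/2\le\ell\le m\le\rho$, some class has $R=\rho/2$, $L=\ell$ and $D_1=m$.*

**Proof** We use three classes, with the following values of $(R,L,D_1)$.

- The class $\mathcal F_a$ has $(a,a,2a)$.
- The subsets of $\mathbb N$ of size at most $b$ have $(b,b,b)$. Always predicting 0 gives the upper bounds. The adversary of Lemma 3.2, played on fresh points, gives the lower bounds.
- The class of all functions on $c$ points has $(c/2,c,c)$. Under drift, predict the most recent label of each point.

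Form their product on the disjoint union of the domains, omitting any factor with parameter zero. Running three separate learners shows that each quantity is at most the sum of its three values.

For the reverse inequalities, play the three adversaries in succession. In the case of $D_1$, begin with the adversary of Theorem 3.5, and extend its costly interval by $b+c$ mistakes on the other two domains. Finally, take $a=m-\ell$, $b=\rho-m$ and $c=2\ell-\rho$. □

Our upper bounds use only the fact that subintervals of realizable intervals are realizable, so they also apply to margin conditions. Let the instances lie in the unit ball of a Hilbert space, and put $\sigma_t=2y_t-1$. Call an interval *$m$-separable* if some $v$ with $\|v\|^2\le m$ has $\sigma_t\langle v,x_t\rangle\ge1$ throughout it. Orthonormal instances force $\lfloor m\rfloor$ mistakes even without drift. Restarting the Perceptron guarantees $2m$ mistakes per concept, and the bound for **AddExp** is no smaller. Here the factor of two can be removed.

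**Corollary 6.2** *For $m\ge4$, a deterministic ensemble of $O(\sqrt m)$ linear predictors makes at most $m+\sqrt{m\ln m}+O(\sqrt m)$ mistakes on every $m$-separable interval.*

**Proof** Use a margin Perceptron as the base learner. It starts at $w=0$, predicts $1/2+\langle w,x_t\rangle$ clipped to $[0,1]$, and adds $\sigma_tx_t$ to $w$ whenever $z=\sigma_t\langle w,x_t\rangle<1/2$.

Its loss is zero if $z\ge1/2$ and at most $1/2-z$ otherwise. On $m$-separable data, an update decreases $\|w-v\|^2$ by at least $1-2z$. Its total loss is therefore at most $m/2$. Use the ensemble of Corollary 4.3 and Theorem 5.1 with $r=m/2$ and $n=1$. □

Finally, we determine what drift does to the Halving bound of $\log_2|H|$ mistakes. The lower bound uses the splitting argument from the tenure game of Spencer (1994).

**Theorem 6.3** *Among classes of $2^k$ concepts, $k\ge3$, the largest value of $D_1$ is $k+\log_2k\pm O(1)$.*

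**Proof** Let $a(h)$ count the learner's mistakes since concept $h$ last erred, or since the start if it never has. Predict by majority vote with weights $\alpha^{a(h)}$, where $\alpha=2(1-1/k)>1$.

The total weight $W$ does not increase on a correct prediction. After a mistake it is at most $\alpha W/2+2^k$. By induction, $W\le k2^k$ at all times. A realizable interval with $M$ mistakes gives its concept weight at least $\alpha^M$. Hence

$$M\le\frac{k+\log_2k}{\log_2\alpha}=k+\log_2k+O(1).$$

For the lower bound, let the concepts be the $k$-bit strings, and let an instance ask whether the target belongs to a given set of strings. Always contradict the learner, and give $h$ weight $2^{a(h)}$.

First ask about each of the $k$ bits. For each $0\le j<k$, exactly $2^{k-j-1}$ concepts then have $a(h)=j$. So the total weight is at least $k2^{k-1}\ge2^b$, where $b=k-1+\lfloor\log_2k\rfloor$.

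Now maintain a set of concepts of total weight at least $2^b$. Suppose that each member has weight below $2^b$. The weights are powers of two, so adding them in decreasing order reaches exactly $2^{b-1}$. This splits the set into two parts, each of weight at least $2^{b-1}$. Ask about one part. The part that agrees with the label doubles in weight, and we continue with it.

The set shrinks at each step, so eventually some concept has $a(h)\ge b$. The last $b$ steps are then a realizable interval with $b$ mistakes. □

## 7. Concluding Remarks

Copies of one optimal learner, trained on suffixes of one stream, can conspire in any way that respects ties in their mistake counts. Consequently a single unannounced change of concept can exactly double the optimal deterministic mistake bound. With $n$ random seeds the factor becomes $1+1/n$, up to an unavoidable term of order $\sqrt{d\ln d}$, and a pruned additive ensemble attains it.

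Three questions remain. We determine the excess only within a factor of $2+o(1)$ when $n$ has order $\sqrt{d/\ln d}$. We locate $D_1(H)$ between $L(H)$ and $(2+o(1))R(H)$, but we have no simple dimension that gives its value for each class. We have also not determined the optimal bounds when the concept being learned contains noisy labels.
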